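# Random embeddings for global optimization: An elementary proof of the anisotropic bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When an objective varies slowly along a linear subspace, its approximate minimizers contain an elongated ellipsoid. Makhlouf bounded the probability that a random embedding reaches this ellipsoid in terms of the statistical dimension of the tangent cone. The known routes to this bound use conic integral geometry or Gaussian comparison inequalities, together with concentration of measure. We give a short proof that uses none of these tools. It selects one explicit vector in the random subspace and integrates by parts along rotations of two rows of the embedding matrix. The bound is recovered in full, with the prefactor $4$ improved to $e^{3/4}$.

# Chapter 1. Introduction

A large optimization problem can be made smaller by restricting it to a random affine subspace. This helps only if the subspace contains a nearly optimal point. For functions with anisotropic dimensionality, Makhlouf [7] estimated the probability of this event by applying a deep theorem on general convex cones to the cone tangent to an ellipsoid. That cone is described by a single quadratic inequality, and we show that this makes a direct computation possible.

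## 1.1 Problem definition

Let $\mathcal X\subseteq\mathbb R^D$, let $f:\mathcal X\to\mathbb R$ have minimum value $f^*$, and fix $\varepsilon>0$. Take $p\in\mathcal X$ and a matrix $A\in\mathbb R^{D\times d}$ with independent standard normal entries. The reduced problem is

$$\min_{y\in\mathbb R^d} f(Ay+p)\quad\text{subject to}\quad Ay+p\in\mathcal X. \tag{RP}$$

Following [2], it is called *$\varepsilon$-successful* if $p+\operatorname{range}(A)$ meets

$$G_\varepsilon:=\{x\in\mathcal X: f(x)\le f^*+\varepsilon\}.$$

## 1.2 State of the art

Cartis, Massart and Otemissov [2] bounded the success probability by placing a ball inside $G_\varepsilon$. Makhlouf [7] used an ellipsoid instead. Let $C$ be the cone of directions from $p$ to this ellipsoid, $C^*$ its dual cone, and $\delta(\cdot)$ the statistical dimension. The main theorem of that work [7, Theorem 3.2.4] states that if $\lambda:=\delta(C)-D+d\ge0$, then

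$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ge 1-4\exp\left(-\frac{\lambda^2/8}{\min(\delta(C),\delta(C^*))+\lambda}\right). \tag{1.1}$$

Its proof cites the approximate Crofton formula of Amelunxen, Lotz, McCoy and Tropp [1]. That result rests on the exact Crofton formula, the spherical Steiner formula and the concentration of conic intrinsic volumes. McCoy and Tropp [8] simplified and sharpened the concentration step using the logarithmic Sobolev inequality. A second route to bounds of this kind replaces integral geometry by Gordon's comparison inequality [4], convex duality and Gaussian concentration; see Han and Ren [5].

For ellipsoids in particular, Larsen, Fort, Becker and Ganguli [6] combined these general theorems with an approximate width formula, which is similar to the sum $m$ in (2.2) below. Sums of this form also govern the large-dimensional limit of our random variable $q$, studied by Tse and Hanly [11], and the expected residual of a sketch, studied by Dereziński, Liang, Liao and Mahoney [3].

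## 1.3 Contributions

We prove (1.1) from two estimates. Theorem 3.2.1 bounds the failure probability in terms of $m$ by one integration by parts. Lemma 2.2.1 compares $m$ with $\delta(C)$ by completing squares. The proof needs only linear algebra, calculus and the basic properties of projection onto a convex cone. The Gaussian width bound of [7] follows as a corollary.

The reduction to an ellipsoid and the equation of its tangent cone come from [7], and we reprove both. Integrating by parts against a chosen test function is Stein's idea [10], and infinitesimal rotations are an established way to carry it out; see Meckes [9]. To our knowledge, the identities (3.3) and the resulting proof are new.

# Chapter 2. Theoretical background

## 2.1 Elliptical cone

Let $E\in\mathbb R^{D\times D}$ be symmetric positive definite, and suppose that

$$\mathcal E_E(c):=\{x\in\mathbb R^D:(x-c)^\top E(x-c)\le1\}$$

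does not contain the origin. Its tangent cone $C:=\{sx:s\ge0,\ x\in\mathcal E_E(c)\}$ is closed and convex. We write $n:=D-1$ and $r_+:=\max(r,0)$. Sums over $i$ always run from $1$ to $n$.

**Lemma 2.1.1** There are orthonormal coordinates $x_0,\dots,x_n$ and numbers $\sigma_1,\dots,\sigma_n>0$ such that the line spanned by $x\ne0$ meets $\mathcal E_E(c)$ if and only if

$$\sum_i\sigma_ix_i^2\le x_0^2. \tag{2.1}$$

In particular, every $x\in C$ satisfies (2.1).

*Proof.* Put $\kappa:=c^\top Ec>1$. Since

$$\min_{s\in\mathbb R}\,(sx-c)^\top E(sx-c)=\kappa-\frac{(x^\top Ec)^2}{x^\top Ex},$$

the line meets the ellipsoid exactly when $x^\top Jx\le0$, where $J:=(\kappa-1)E-Ecc^\top E$. This form is positive definite on the hyperplane $(Ec)^\perp$, and $c^\top Jc=-\kappa<0$. Hence $J$ has $n$ positive eigenvalues and one negative eigenvalue $-\nu$. Diagonalizing $J/\nu$ gives (2.1). □

We use these coordinates from now on, and define the nondecreasing function

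$$m(t):=\sum_i\frac{t\sigma_i}{1+t\sigma_i},\qquad t\ge0. \tag{2.2}$$

## 2.2 Statistical dimension

Let $\Pi_C$ be the Euclidean projection onto $C$, and let $g\sim\mathcal N(0,I_D)$. We use the standard Gaussian definition of the statistical dimension,

$$\delta(C):=\mathbb E\|\Pi_C(g)\|^2.$$

This is the same number as the mean of the intrinsic volume distribution [1, Proposition 2.4].

Recall that $\Pi_C$ is $1$-Lipschitz, and that $g$ is the orthogonal sum of $\Pi_C(g)$ and $\Pi_{-C^*}(g)$, where $C^*:=\{y:\langle y,x\rangle\ge0\text{ for all }x\in C\}$. Thus $\delta(C^*)=D-\delta(C)$. We abbreviate

$$\delta:=\delta(C),\qquad \delta_{\min}:=\min(\delta,D-\delta).$$

**Lemma 2.2.1** For every $t\ge1$,

$$m(t)\le D-\delta+1+(t-1)(\delta_{\min}+1).$$

*Proof.* Let $x:=\Pi_C(g)$. Then $\langle g,x\rangle=\|x\|^2$, and (2.1) gives $\|x\|^2\ge\sum_i(1+\sigma_i)x_i^2$. Therefore

$$\|x\|^2=2\langle g,x\rangle-\|x\|^2\le2g_0x_0+\sum_i\big(2g_ix_i-(1+\sigma_i)x_i^2\big)\le2g_0x_0+\sum_i\frac{g_i^2}{1+\sigma_i}.$$

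The vector $x':=\Pi_C(0,g_1,\dots,g_n)$ is independent of $g_0$, and $|x_0-x_0'|\le|g_0|$. Hence $\mathbb E[g_0x_0]=\mathbb E[g_0(x_0-x_0')]\le1$. Taking expectations above gives

$$\delta-2\le\sum_i\frac1{1+\sigma_i}=n-m(1).$$

Term by term, $m(t)\le t\,m(1)$ and $n-m(t)\ge(n-m(1))/t$. These give, respectively,

$$m(t)\le t(D-\delta+1)\qquad\text{and}\qquad m(t)\le n-\frac{\delta-2}{t}\le D-\delta+1+(t-1)\delta.$$

Use the first bound if $\delta_{\min}=D-\delta$, and the second otherwise. □

# Chapter 3. Functions with anisotropic dimensionality

## 3.1 Definition and assumptions

We work in the setting of [7].

**Assumption 3.1.1** There are a subspace $\mathcal T\subseteq\mathbb R^D$ of dimension $d_a$ and constants $L_1,L_2>0$ such that

$$|f(x+\eta)-f(x)|\le L_1\|\eta\|,\qquad|f(x+\xi)-f(x)|\le L_2\|\xi\|$$

for $\eta\in\mathcal T$ and $\xi\in\mathcal T^\perp$, whenever the points involved lie in $\mathcal X$.

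Put $l_j:=\varepsilon/(2L_j)$, and let $E$ act as $l_1^{-2}$ on $\mathcal T$ and as $l_2^{-2}$ on $\mathcal T^\perp$.

**Assumption 3.1.2** Some global minimizer $x^*$ satisfies $\mathcal E_E(x^*)\subseteq\mathcal X$.

**Proposition 3.1.1** (From [7]) We have $\mathcal E_E(x^*)\subseteq G_\varepsilon$.

*Proof.* Write a point of the ellipsoid as $x^*+\eta+\xi$, with $\eta\in\mathcal T$ and $\xi\in\mathcal T^\perp$. Then $\|\eta\|\le l_1$, $\|\xi\|\le l_2$, and $x^*+\eta$ also lies in the ellipsoid. So $f(x^*+\eta+\xi)\le f^*+L_1l_1+L_2l_2=f^*+\varepsilon$. □

For the rest of the chapter, both assumptions hold, $p\in\mathcal X\setminus G_\varepsilon$ and $\Delta:=x^*-p$. By the proposition, $0\notin\mathcal E_E(\Delta)$, and (RP) is $\varepsilon$-successful whenever $\operatorname{range}(A)$ meets $\mathcal E_E(\Delta)$. We apply Chapter 2 with $c=\Delta$. The change of orthonormal coordinates does not alter the law of $A$.

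## 3.2 Lower bounds

### 3.2.1 Lower bound using plane rotations

Inequality (2.1) suggests looking at the vector of the random subspace that maximizes $x_0^2/\sum_i\sigma_ix_i^2$. This vector has an explicit formula, which we can differentiate.

**Theorem 3.2.1** Let $t>1$ and $b:=d-2-m(t)$. Then

$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ge1-t^{-b/2}.$$

*Proof.* The claim is trivial if $b\le0$. It is also trivial if $d\ge D$, since then $\operatorname{range}(A)=\mathbb R^D$ almost surely. So assume $b>0$ and $3\le d\le n$.

*Step 1: the candidate vector.* Delete the last column of $A$, and call the rows of the remaining matrix $a_0,\dots,a_n\in\mathbb R^{d-1}$. Almost surely, any $n-1$ of them span $\mathbb R^{d-1}$. Define

$$W:=\sum_i\sigma_ia_ia_i^\top,\qquad u:=W^{-1}a_0,\qquad x_j:=a_j^\top u\quad(0\le j\le n),\qquad q:=x_0.$$

Given $W$, the variable $q=a_0^\top W^{-1}a_0$ is a positive definite quadratic form in a Gaussian vector. So $q>0$ almost surely, and its law has no atoms. Expanding $u^\top Wu$ and $\operatorname{tr}(W^{-1}W)$ gives

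$$\sum_i\sigma_ix_i^2=q,\qquad\sum_i\sigma_ia_i^\top W^{-1}a_i=d-1. \tag{3.1}$$

The nonzero vector $x=(x_0,\dots,x_n)$ lies in $\operatorname{range}(A)$, and for this vector (2.1) reads $q\le q^2$. It therefore suffices to prove that $\mathbb P[q<1]\le t^{-b/2}$.

*Step 2: rotating two rows.* For $1\le i\le n$, let $\partial_i$ denote the derivative at $\theta=0$ along

$$(a_0,a_i)\longmapsto(a_0\cos\theta+a_i\sin\theta,\ a_i\cos\theta-a_0\sin\theta),$$

with the other rows fixed. Thus $\partial_ia_0=a_i$, $\partial_ia_i=-a_0$ and $\partial_iW=-\sigma_i(a_0a_i^\top+a_ia_0^\top)$. Differentiating $Wu=a_0$, then $q=a_0^\top u$ and $x_i=a_i^\top u$, we obtain

$$\begin{aligned}
\partial_iu&=(1+\sigma_iq)\,W^{-1}a_i+\sigma_ix_iu,\\
\partial_iq&=2(1+\sigma_iq)\,x_i,\\
\partial_ix_i&=(1+\sigma_iq)\,a_i^\top W^{-1}a_i-q+\sigma_ix_i^2.
\end{aligned}$$

To cancel the factor $1+\sigma_iq$, set $h_i:=\sigma_ix_i/(1+\sigma_iq)$. Then

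$$h_i\,\partial_iq=2\sigma_ix_i^2,\qquad
\partial_ih_i=\sigma_ia_i^\top W^{-1}a_i-\frac{\sigma_iq}{1+\sigma_iq}-\frac{\sigma_i^2x_i^2}{1+\sigma_iq}. \tag{3.2}$$

Summing with (3.1), and using $\sigma_i/(1+\sigma_iq)\le1/q$, gives

$$\sum_ih_i\,\partial_iq=2q,\qquad
\sum_i\partial_ih_i=d-1-m(q)-\sum_i\frac{\sigma_i^2x_i^2}{1+\sigma_iq}\ \ge\ d-2-m(q). \tag{3.3}$$

*Step 3: integration by parts.* Take the Lipschitz function

$$\varphi(s):=\big(\max(s,1)^{-b/2}-t^{-b/2}\big)_+.$$

For each $i$,

$$\mathbb E\big[\partial_i(\varphi(q)h_i)\big]=0. \tag{3.4}$$

Indeed, the $n-1$ fixed rows keep $W$ invertible throughout the rotation. So $\varphi(q)h_i$ is a periodic Lipschitz function of $\theta$, and its derivative integrates to zero over a period. Rotation preserves the law of the rows, so this derivative has the same law at every $\theta$. It is also bounded: the three terms of $\partial_ih_i$ in (3.2) have absolute value at most $1$, and $|\varphi'(q)h_i\partial_iq|\le2q|\varphi'(q)|\le b$. Fubini's theorem now gives (3.4).

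Sum (3.4) over $i$ and apply (3.3). Wherever $\varphi(q)>0$ we have $q<t$, and hence $d-2-m(q)\ge b$. Therefore

$$0\ \ge\ \mathbb E\big[2q\varphi'(q)+b\varphi(q)\big]=b\Big(\mathbb P[q<1]-t^{-b/2}\,\mathbb P[q<t]\Big).$$

Thus $\mathbb P[q<1]\le t^{-b/2}$. □

### 3.2.2 Lower bound using the statistical dimension

It remains to choose $t$.

**Theorem 3.2.2** If $\lambda:=\delta-D+d\ge0$, then

$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ge1-e^{3/4}\exp\left(-\frac{\lambda^2/8}{\delta_{\min}+\lambda}\right).$$

In particular, (1.1) holds.

*Proof.* By Lemma 2.2.1, the number $b$ in Theorem 3.2.1 is at least $\lambda-3-(t-1)(\delta_{\min}+1)$. If $\lambda>3$, choose $t:=1+(\lambda-3)/(2\delta_{\min}+2)$. Then

$$b\ge\frac{\lambda-3}{2},\qquad\log t\ge1-\frac1t=\frac{\lambda-3}{2\delta_{\min}+\lambda-1}\ge\frac{\lambda-3}{2(\delta_{\min}+\lambda)}.$$

Theorem 3.2.1 therefore yields

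$$\mathbb P[\text{(RP) is not }\varepsilon\text{-successful}]\le\exp\left(-\frac{(\lambda-3)_+^2}{8(\delta_{\min}+\lambda)}\right). \tag{3.5}$$

This also holds, trivially, for $0\le\lambda\le3$. Finally, $(\lambda-3)_+^2\ge\lambda^2-6\lambda$ and $6\lambda/(8(\delta_{\min}+\lambda))\le3/4$. □

This completes the proof of the main theorem. The rest of the chapter records two consequences.

### 3.2.3 Lower bound using the Gaussian width

Let $M(g):=\max\{\langle g,y\rangle:y\in C^*,\ \|y\|=1\}$ and $w:=\mathbb E M(g)\ge0$. The next statement is [7, Theorem 3.2.6]. For this corollary only, we use the Gaussian Poincaré inequality: a $1$-Lipschitz function of $g$ has variance at most $1$.

**Corollary 3.2.1** If $w<\sqrt d$, then

$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ge1-\frac52\exp\left(-\frac{(d/\sqrt{d+1}-w)^2}{18}\right).$$

*Proof.* The function $M$ is $1$-Lipschitz and $\|\Pi_{C^*}(g)\|=M(g)_+$. So, as in [1], we have $D-\delta\le\mathbb E[M(g)^2]\le w^2+1$.

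Put $s:=d/\sqrt{d+1}-w$, and note that $s>-1$. If $s\le4$, the claimed bound is negative, because $\frac52e^{-16/18}>1$. If $s>4$, then $\sqrt d>4$ and

$$\frac{\lambda-3}{\sqrt d}\ge\frac{d-w^2-4}{\sqrt d}\ge\sqrt d-w-1\ge s-1\ge\frac{2s}{3}.$$

Since $\delta_{\min}+\lambda\le d$, inequality (3.5) bounds the failure probability by $e^{-s^2/18}$. □

## 3.3 Analysis of the lower bounds

The statistical dimension is evaluated by simulation in [7]. Theorem 3.2.1 also gives a bound directly in terms of the parameters of the problem.

**Corollary 3.3.1** Let $\rho:=(D-d_a)\|\Delta\|^2/l_2^2$. Then

$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ge1-2^{-(d-d_a-2-4\rho)}.$$

*Proof.* In the proof of Lemma 2.1.1, we have $J\preceq\kappa E$, and $\Delta^\top J\Delta=-\kappa$ gives $\nu\ge\kappa/\|\Delta\|^2$. Hence $J/\nu\preceq\|\Delta\|^2E$. By the min-max principle, at most $d_a$ of the $\sigma_i$ exceed $\|\Delta\|^2/l_2^2$. So $m(4)\le d_a+4\rho$, and we apply Theorem 3.2.1 with $t=4$. □

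For example, if $L_1/L_2\ge2\sqrt{D-d_a}\,\|\Delta\|/l_1$, the failure probability is at most $2^{-(d-d_a-3)}$. This is an unconditional counterpart of [7, Corollary 3.3.1], which relies on a conjectured threshold of order $\|\Delta\|/l_1$. Our sufficient condition has the additional factor $\sqrt{D-d_a}$.

# Chapter 4. Conclusion

The success of a random embedding is certified by the single inequality $a_0^\top W^{-1}a_0\ge1$, and rotation invariance is enough to bound its probability. This proves Makhlouf's statistical dimension bound under its original hypotheses, with a smaller prefactor. The argument applies to any ellipsoid that avoids the origin, whatever its semi-axes. It relies on the quadratic inequality (2.1), so it does not reprove the exact or approximate Crofton formula for general convex cones.
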